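# On the fixpoints of the cavity operator of the independent set problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the independent set problem on the Erdős–Rényi graph of mean degree $\gamma$, with penalty $\beta$ on occupied edges and external field $h$. The cavity method associates to it an operator on probability measures on $[0,1]$. Kistler and Schmidt conjectured that the model is replica symmetric exactly where this operator has a unique fixpoint. We count the fixpoints for fixed $\beta\in(0,\infty]$, large $\gamma$, and $h=(\kappa+o(1))\log\gamma\ge0$. For an explicit $\kappa_\star(\beta)$, there is exactly one fixpoint if $\kappa<\kappa_\star$, and there are exactly three if $\kappa>\kappa_\star$. In the same regime we compute the best replica symmetric bound to leading order. The free energy lies strictly below it as soon as $\kappa$ exceeds an explicit $\kappa_c<\kappa_\star$. The conjecture therefore fails for every $\beta>0$.

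**Contents.** 1. Introduction. 2. Main results. 3. The free energy. 4. The liquid fixpoint. 5. The glassy fixpoints. 6. Appendix.

## 1. Introduction

The independent set problem (ISP) concerns the largest sets of pairwise non-adjacent vertices of a graph. On sparse random graphs it is a standard testing ground for the cavity method, see e.g. [1, 6, 14]. The replica symmetric version of this method leads to an equation for the law of a single magnetization. *How many solutions does this equation have?*

To be precise, let $(g_{ij})_{i<j\le N}$ be independent Bernoulli$(\gamma/N)$ variables. For $h\ge0$ and $\beta\in(0,\infty]$ set
$$Z_N(\beta,h)=\sum_{\sigma\in\{0,1\}^N}\exp\Big(h\sum_i\sigma_i-\beta\sum_{i<j}g_{ij}\sigma_i\sigma_j\Big),\qquad f_N=\frac1N\,\mathbb E\log Z_N(\beta,h).$$
The case $\beta=\infty$ is the hard-core model with fugacity $e^h$.

Shorten $a=1-e^{-\beta}$. Given a probability measure $\nu$ on $[0,1]$, take $r$ Poisson$(\gamma)$ and $X_1,X_2,\dots$ with law $\nu$, all independent. Writing $\mathcal L$ for the law, the *cavity operator* and the *replica symmetric functional* are
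$$T(\nu)=\mathcal L\left(\frac{e^h\prod_{i\le r}(1-aX_i)}{1+e^h\prod_{i\le r}(1-aX_i)}\right),$$
$$\mathsf{RS}(\nu)=\mathbb E\log\Big(1+e^h\prod_{i\le r}(1-aX_i)\Big)-\frac\gamma2\,\mathbb E\log(1-aX_1X_2).$$

Kistler and Schmidt [7] show that, under a smallness condition on $(\beta,\gamma)$, the operator $T$ has a unique fixpoint $\nu_\star$ and $f_N\to\mathsf{RS}(\nu_\star)$. (The sign of the second term is the one given by their proof.) After their Proposition 1, they conjecture that the true replica symmetry phase is the region where the fixpoint is unique.

The usual way to prove uniqueness is to show that the iterates of $T$ converge, see e.g. [6]. For $\beta=\infty$ this follows from Gibbs uniqueness on the Poisson tree. Dani, Hayes and Moore [3] prove that Gibbs uniqueness holds for $e^h<(e-o(1))/\gamma$ and fails slightly above this value. At large $\gamma$, their result thus does not reach any $h\ge0$. Weigt and Hartmann [14] write the fixpoint equation in the Laplace form used below, and give a solution of its limit $h\to\infty$.

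For some related equations, uniqueness holds at all temperatures. Examples are the Latała–Guerra lemma for the SK model in a non-zero field [12], and the theorem of Yu and Polyanskiy on non-trivial fixpoints for broadcasting on trees [15]. For the ISP, we know of no count of the fixpoints beyond the range where the iterates converge.

We give this count for large $\gamma$ and $h=O(\log\gamma)$, away from a single critical ratio $h/\log\gamma$. This is the scale on which replica symmetry breaks. The fixpoint turns out to remain unique well inside the broken phase, after which exactly two more appear.

## 2. Main results

Throughout, $\beta\in(0,\infty]$ is fixed, and
$$\gamma\to\infty,\qquad L\equiv\log\gamma,\qquad h=h(\gamma)\ge0,\qquad h/L\to\kappa\in[0,\infty).\tag{2.1}$$

### 2.1. The number of fixpoints

The occupied sites can be distributed in two ways. In a *liquid* fixpoint, typical sites have magnetization of order $L/\gamma$. In a *glassy* fixpoint, a fraction of order $L/\gamma$ of the sites have magnetization of order one. Such sites are a large deviation, so their fields have an approximately exponential density. The rate $\theta$ of this exponential is the order parameter.

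To state the equation for $\theta$, let $c_n(\theta)=(-1)^{n-1}\binom\theta n$ and
$$D(\theta)=\sum_{n\ge1}n\,a^nc_n(\theta)^2,\qquad k(\theta)=\frac{D'(\theta)}{2D(\theta)-\theta D'(\theta)}.$$

**Proposition 1.** *The function $D$ is smooth on $(0,\infty)$. On $(0,1)$ we have $D'>0$, $2D-\theta D'>0$ and $k>\coth(\beta/4)$. The function $k$ tends to $+\infty$ at both ends of $(0,1)$, and $k'$ has exactly one zero $\theta_\star$ there.*

The threshold is
$$\kappa_\star(\beta)\equiv k(\theta_\star)=\min_{0<\theta<1}k(\theta).$$
The set $\Theta\equiv\{1\}\cup\{\theta\in(0,1):k(\theta)=\kappa\}$ has one element if $\kappa<\kappa_\star$, and three if $\kappa>\kappa_\star$. We also set
$$\alpha_\theta=\frac{1+\kappa\theta}{D(\theta)},\qquad p(\theta)=\frac{(1+\kappa\theta)^2}{2D(\theta)}.$$

**Theorem 2.** *Assume (2.1) with $\kappa\ne\kappa_\star(\beta)$. For all large $\gamma$, the operator $T$ has exactly one fixpoint if $\kappa<\kappa_\star$, and exactly three if $\kappa>\kappa_\star$. They can be labelled $(\nu_\theta)_{\theta\in\Theta}$ so that, for every $n\ge1$,*
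$$\frac\gamma L\int x^n\,\nu_\theta(dx)\to\alpha_\theta\,n\,c_n(\theta),\qquad\frac{\gamma}{L^2}\,\mathsf{RS}(\nu_\theta)\to p(\theta).\tag{2.2}$$

The liquid fixpoint is $\nu_1$. For $\theta<1$, the limiting moments are those of a multiple of $x^{-\theta-1}(1-x)^{\theta-1}dx$.

Since $h(\gamma)$ is arbitrary, the count is uniform. Given $\varepsilon,K>0$ and $\gamma\ge\gamma_0(\beta,\varepsilon,K)$, there is one fixpoint for $0\le h\le(\kappa_\star-\varepsilon)L$, and there are three for $(\kappa_\star+\varepsilon)L\le h\le KL$.

For the hard-core model, Gauss's summation formula gives $D(\theta)=\Gamma(2\theta)/\Gamma(\theta)^2$. With $\psi$ the digamma function,
$$\frac1{\kappa_\star(\infty)}=\max_{0<\theta<1}\Big\{\frac1{\psi(2\theta)-\psi(\theta)}-\theta\Big\}.$$
Numerically $\kappa_\star(\infty)\approx4.405$. Uniqueness of the fixpoint thus persists up to fugacity about $\gamma^{4.405}$, to be compared with $e/\gamma$ in [3].

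### 2.2. The phase of broken replica symmetry

The functional $\mathsf{RS}$ is the simplest of the interpolation bounds on the free energy [4, 9, 10]. We compute its infimum over all $\nu$, whether fixpoints or not. Set
$$\kappa_c(\beta)=\frac{e^\beta-1+\beta}{e^\beta-1-\beta},\qquad\kappa_c(\infty)=1.$$

**Theorem 3.** *Assume (2.1).*

*i) We have $\displaystyle\frac\gamma{L^2}\inf_\nu\mathsf{RS}(\nu)\to\min_{0<\theta\le1}p(\theta)$.*

*ii) If $\kappa>\kappa_c$, then $\displaystyle\limsup_{\gamma\to\infty}\frac\gamma{L^2}\limsup_{N\to\infty}f_N<\min_{0<\theta\le1}p(\theta)$.*

*iii) For every $\beta\in(0,\infty]$, we have $\kappa_c\le\coth(\beta/4)<\kappa_\star$.*

Theorems 2 and 3 together disprove the conjecture of [7].

**Corollary 4.** *Assume (2.1) with $\kappa_c<\kappa<\kappa_\star$. For all large $\gamma$, the operator $T$ has a unique fixpoint $\nu_\star$, and yet $\limsup_Nf_N<\mathsf{RS}(\nu_\star)$.*

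One half of the conjecture survives in the regime (2.1): if the replica symmetric formula is exact for all large $\gamma$, then $\kappa\le\kappa_c$, so the fixpoint is eventually unique. We do not prove that the formula is exact below $\kappa_c$. The value $\kappa_c(\infty)=1$ corresponds to the density $2L/\gamma$, the condensation point on random regular graphs [1, 2].

Theorem 3 also measures the error made by ignoring symmetry breaking. For $\beta=\infty$ we have $D(\theta)\sim\theta/2$ as $\theta\to0$, so $\min p\sim4\kappa$ as $\kappa\to\infty$. Letting first $\gamma$ and then $\kappa$ tend to infinity, the replica symmetric prediction $\inf\mathsf{RS}/h$ for the independence ratio is $4\log\gamma/\gamma$. This is twice the true value, found by Frieze [5].

Our results do not cover $h\gg\log\gamma$, and the count does not cover $\kappa=\kappa_\star$.

Theorem 3 is proved in Section 3, assuming the other statements. Theorem 2 is proved in Sections 4 and 5, and Proposition 1 in the Appendix. Constants $c,C>0$ may change from line to line, and never depend on $\gamma$.

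## 3. The free energy

### 3.1. The Poisson representation

Let $\chi(y)=e^y/(1+e^y)$. We use the magnetization $x=\chi(y)$ and the field $y$ as two coordinates on $(0,1)$, and denote a measure by the same letter in both. Set
$$u=-\log(1-ax),$$
written $u(y)$ when regarded as a function of the field. We often use that $\chi(y)^n\le e^{sy}$ for $0\le s\le n$.

For a measure $\mu$ with finite first moment which does not charge $\{u=\infty\}$, and for $\operatorname{Re}z\ge0$, let
$$M_n(\mu)=\int x^n\,d\mu,\qquad\Phi_\mu(z)=\int(1-e^{-zu})\,d\mu,\qquad G(z)=L+zh-\Phi_\mu(z),$$
$$\mathcal E(\mu)=-\iint\log(1-axx')\,\mu(dx)\mu(dx')=\sum_{n\ge1}\frac{a^n}nM_n(\mu)^2.$$
Let $S$ be the sum of $u$ over a Poisson process of intensity $\mu$, and let $Y=h-S$. Then $\gamma\,\mathbb Ee^{zY}=e^{G(z)}$. If $\mu=\gamma\nu$, then
$$T(\nu)=\mathcal L(\chi(Y)),\qquad\gamma\,\mathsf{RS}(\nu)=\gamma\,\mathbb E\log(1+e^Y)+\tfrac12\mathcal E(\mu).\tag{3.1}$$
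A fixpoint $\nu$ is carried by $(0,\chi(h)]$. We call $\mu=\gamma\nu$ a fixpoint as well. In the field coordinate, this means $\mu=\gamma\mathcal L(Y)$.

For $s\in(0,1]$ we have $\Phi_\mu(s)=\sum_na^nc_n(s)M_n$, and $0\le nc_n(s)=s\prod_{j<n}(1-s/j)\le s$. Together with Cauchy–Schwarz, this gives
$$\Phi_\mu(s)\le\sqrt{D(s)\,\mathcal E(\mu)},\qquad D(s)\le s(1-e^{-s\beta}).\tag{3.2}$$
The second inequality is strict for $s<1$, and $D(1)=a$.

The first inequality is saturated at $s=\theta\in(0,1)$ by the measure
$$\rho_\theta(dy)=b(\theta)e^{-\theta y}dy,\qquad b(\theta)=\frac{\theta\sin\pi\theta}{\pi}.$$
Indeed, the Beta integral gives $M_n(\rho_\theta)=nc_n(\theta)$. Hence $\Phi_{\rho_\theta}(s)=\sum_nna^nc_n(s)c_n(\theta)$ is symmetric in $(s,\theta)$, and
$$\Phi_{\rho_\theta}(\theta)=\mathcal E(\rho_\theta)=D(\theta),\qquad\Phi_{\rho_\theta}'(\theta)=\tfrac12D'(\theta).\tag{3.3}$$

We need a lower bound of Cramér type which is uniform in $\mu$.

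**Lemma 5.** *For every $\mu$ as above there is $s\in(0,1]$ such that*
$$\gamma\,\mathbb E\chi(Y)\ge\tfrac18\exp\big(G(s)-4\sqrt{\Phi_\mu(s)}\big).$$

*Proof.* Let $\mathbb P_s$ be the law tilted by $e^{sY}$, so that $\gamma\,\mathbb E\chi(Y)=e^{G(s)}\,\mathbb E_s[\chi(Y)e^{-sY}]$. Under $\mathbb P_s$, the variable $sY$ has mean $sG'(s)$ and variance $\int(su)^2e^{-su}d\mu\le\Phi_\mu(s)$. So $|sY-sG'(s)|\le2\sqrt{\Phi_\mu(s)}$ with probability at least $3/4$.

The function $d(s)=sG'(s)-2\sqrt{\Phi_\mu(s)}-1$ is continuous and tends to $-1$ as $s\to0$. If it has a zero in $(0,1]$, choose $s$ to be this zero. On the above event we then have $1\le sY\le4\sqrt{\Phi_\mu(s)}+1$. Otherwise choose $s=1$, and then $Y\le4\sqrt{\Phi_\mu(1)}+1$ on the event. In both cases $\chi(Y)e^{-sY}\ge\frac12e^{-4\sqrt{\Phi_\mu(s)}-1}$ there, and $3/(8e)>1/8$. ∎

### 3.2. Proof of Theorem 3

*i)* By (3.2), $p(\theta)\to\infty$ as $\theta\to0$. The derivative $p'$ has the sign of $\kappa-k(\theta)$. So $p_\star\equiv\min p$ is attained in $\Theta$, and it is attained at $1$ if $\kappa\le\kappa_\star$. The upper bound follows from Theorem 2, or from Proposition 6 below if $\kappa=\kappa_\star$.

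For the lower bound, suppose that $\gamma\,\mathsf{RS}(\nu)\le(1-\varepsilon)^2p_\star L^2$ for arbitrarily large $\gamma$, with $\varepsilon\in(0,1)$. By (3.1) and (3.2), the measure $\mu=\gamma\nu$ satisfies
$$\Phi_\mu(s)\le(1-\varepsilon)L\sqrt{2D(s)p_\star}\le(1-\varepsilon)(1+\kappa s)L\qquad(0<s\le1).$$
Thus $G\ge\varepsilon L-o(L)$ on $(0,1]$. Since $\log(1+e^y)\ge\chi(y)$, Lemma 5 gives $\gamma\,\mathsf{RS}(\nu)\ge\gamma^{\varepsilon/2}$ for large $\gamma$. This is a contradiction.

*ii)* We use the fractional moment bound familiar from the random energy model. For $m\in(0,1]$ we have $Z_N(\beta,h)^m\le Z_N(m\beta,mh)$. With $a_m=1-e^{-m\beta}$,
$$\mathbb EZ_N(m\beta,mh)=\sum_j\binom Nje^{mhj}\Big(1-\frac{a_m\gamma}N\Big)^{\binom j2}.$$
Jensen's inequality and the bound $x\log(e/x)\le xL+1/\gamma$ yield
$$\limsup_Nf_N\le\frac1m\max_{x\ge0}\Big\{\frac1\gamma+(L+mh)x-\frac{a_m\gamma x^2}2\Big\}=\frac{L^2}\gamma\big(\tilde p(m)+o(1)\big),$$
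where $\tilde p(m)=(1+\kappa m)^2/(2ma_m)$.

By (3.2), $\tilde p<p$ on $(0,1)$ and $\tilde p(1)=p(1)$. With $q=\beta/(e^\beta-1)$, read as $0$ if $\beta=\infty$,
$$\frac{\tilde p'(1)}{\tilde p(1)}=\frac{2\kappa}{1+\kappa}-1-q.$$
This is positive exactly when $\kappa>(1+q)/(1-q)=\kappa_c$. In that case $\inf\tilde p<p_\star$, wherever the minimum of $p$ is attained.

*iii)* The inequality $\beta\le2\sinh(\beta/2)$ gives $q\le e^{-\beta/2}$, hence $\kappa_c\le\coth(\beta/4)$. The other inequality is part of Proposition 1. ∎

## 4. The liquid fixpoint

We measure distances with holomorphic test functions. Let $\mathcal F$ be the set of holomorphic $f$ on the unit disc $\mathbb D$ with $f(0)=0$ and $|f|\le1$. By the Schwarz lemma, $|f(x)|\le|x|$, $|f'(0)|\le1$ and $|f(x)-f'(0)x|\le2|x|^2$. Hence, for $\operatorname{Re}\zeta\ge0$,
$$\Big|f\Big(\frac\zeta{1+\zeta}\Big)\Big|\le\min(1,|\zeta|),\qquad\Big|f\Big(\frac\zeta{1+\zeta}\Big)-f'(0)\zeta\Big|\le3|\zeta|^2.\tag{4.1}$$

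For signed measures $\eta$ on $(0,1)$ with $\int x\,d|\eta|<\infty$, set
$$\|\eta\|=\sup_{f\in\mathcal F}\Big|\int f\,d\eta\Big|.$$
This is a norm, since $\mathcal F$ contains all $x^n$ with $n\ge1$. It suits our operator for the following reason:
$$x\in\mathbb D\ \Longrightarrow\ w\equiv1-ax\ \text{ satisfies }|w-1|<1,\quad\text{so}\quad\operatorname{Re}u>-\log2,\quad|\operatorname{Im}u|<\tfrac\pi2.\tag{4.2}$$
In particular, each $u^je^{-\theta u}$ is a bounded holomorphic function of $x\in\mathbb D$, locally uniformly in $\theta>0$.

We call a fixpoint *liquid* if $e^{G(2)}\le1/40$. We shall use that
$$G(1)=L+h-aM_1,\qquad G(2)=2G(1)-L+a^2M_2.\tag{4.3}$$

**Proposition 6.** *Assume (2.1). For large $\gamma$ there is exactly one liquid fixpoint, and it satisfies (2.2) with $\theta=1$.*

*Proof. Uniqueness.* Let $\mu_0,\mu_1$ be liquid, and set $\eta=\mu_1-\mu_0$ and $\mu_\lambda=\mu_0+\lambda\eta$ for $\lambda\in[0,1]$. Let $Y_\lambda$ and $G_\lambda$ be associated to $\mu_\lambda$. Since $G_\lambda$ is affine in $\lambda$, we have $e^{G_\lambda(2)}\le1/40$.

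For $f\in\mathcal F$, put $F_\lambda(w)=\gamma\,\mathbb Ef\big(we^{Y_\lambda}/(1+we^{Y_\lambda})\big)$. Adding a Poisson point at $x$ multiplies $e^{Y_\lambda}$ by $1-ax$. Differentiating in the intensity [8] therefore gives
$$\int f\,d\eta=F_1(1)-F_0(1)=\int_0^1d\lambda\int\big[F_\lambda(1-ax)-F_\lambda(1)\big]\,\eta(dx).$$
By (4.1) and (4.2), the bracket equals $-af'(0)e^{G_\lambda(1)}x$ plus a holomorphic function on $\mathbb D$. The latter vanishes at $0$ and is bounded by $15e^{G_\lambda(2)}\le3/8$. With $\bar m=\int_0^1e^{G_\lambda(1)}d\lambda>0$, we obtain
$$\Big|\int f\,d\eta+a\bar mf'(0)\int x\,d\eta\Big|\le\frac38\|\eta\|.$$
The choice $f(x)=x$ shows that $a\bar m|\int x\,d\eta|\le\frac38\|\eta\|$. Inserting this for general $f$ gives $\|\eta\|\le\frac34\|\eta\|$, so $\eta=0$.

*Existence.* Consider the measures $\mu$ on $[0,1]$ of mass $\gamma$ with $M_2(\mu)\le1$. They form a weakly compact convex set. Given such a $\mu$, let $h'\in\mathbb R$ be the unique solution of
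$$h'+a\gamma\,\mathbb E\chi(h'-S)=h+aM_1(\mu),$$
and let $\mu'=\gamma\mathcal L(\chi(h'-S))$. (Here $S=\infty$ is allowed, with $\chi(-\infty)=0$.) The map $\mu\mapsto\mu'$ is weakly continuous.

Put $m=\gamma\,\mathbb Ee^{h'-S}$. By the choice of $h'$ and by (4.3),
$$m=\gamma e^{h-aM_1(\mu')},\qquad\gamma\,\mathbb Ee^{2(h'-S)}\le em^2/\gamma.$$
Cauchy–Schwarz gives $M_1(\mu')\ge m/(1+em/\gamma)$. If $m\ge\gamma^{1/4}$, then $M_1(\mu')\ge\gamma^{1/4}/2$, which forces $m<1$ for large $\gamma$. So $m<\gamma^{1/4}$, and $M_2(\mu')\le e\gamma^{-1/2}$.

By Schauder's theorem there is $\mu$ with $\mu'=\mu$. The equation for $h'$ then reads $h'=h$. Thus $\mu$ is a fixpoint, with $e^{G(2)}\le e\gamma^{-1/2}$.

*Asymptotics.* For this fixpoint, $M_n\le e^{G(2)}\to0$ for $n\ge2$. Since $0\le e^y-\chi(y)\le e^{2y}$, we have $M_1=m+o(1)$, where $m=e^{G(1)}$. So $am+\log m=L+h+o(1)$, and $M_1\sim(1+\kappa)L/a$.

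Next, $\sum_{n\ge2}(xx')^n\le e^{2y}e^{2y'}$ gives $\mathcal E(\mu)=aM_1^2+o(1)$. Finally $\gamma\,\mathbb E\log(1+e^Y)\le m=O(L)$. Now (2.2) follows from (3.1). ∎

## 5. The glassy fixpoints

Section 5.1 rewrites the fixpoint equation around its saddle point. Section 5.2 shows that the rewritten equation is a contraction near each expected solution. Section 5.3 shows that nothing has been missed.

### 5.1. The saddle point

We write $\mu=L\rho$. For $\theta>0$ and real $t$, set
$$V=\int u^2e^{-\theta u}d\rho,\qquad\Lambda(t)=\int j_t\,d\rho,\qquad j_t=(1-e^{-itu}-itu)e^{-\theta u}.$$
Let $Q=Q_{\theta,\rho}$ be the centered law with characteristic function $e^{-L\Lambda(t)}$. Its variance is $LV$. If $G'(\theta)=0$, then $Q$ is the law of $Y$ under $\mathbb P_\theta$, so that
$$\gamma\mathcal L(Y)=e^{G(\theta)-\theta y}\,Q(dy).\tag{5.1}$$

For $\theta\in(0,1)$ define
$$\mathcal R(\theta,\rho)=b(\theta)\sqrt{2\pi LV}\,e^{-\theta y}\,Q(dy),$$
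and consider the following system in $(\theta,\alpha,\rho)$:
$$\Phi_\rho'(\theta)=\frac hL,\qquad\Phi_\rho(\theta)=1+\frac{\theta h}L-\frac1L\log\big(\alpha b(\theta)L\sqrt{2\pi LV}\big),\qquad\rho=\alpha\mathcal R(\theta,\rho).\tag{5.2}$$
By (5.1), every solution gives a fixpoint $L\rho$. Conversely, a fixpoint with $G'(\theta)=0$ for some $\theta\in(0,1)$ gives a solution, with $\alpha$ defined by the second equation.

We need a local limit theorem in the style of Stone [11]. Its proof is in the Appendix.

**Lemma 7.** *Let $(\theta,\rho)$ depend on $L\to\infty$, with $\theta$ in a compact subset of $(0,\infty)$ and $M_1(\rho)\le C$. Suppose that $\operatorname{Re}\Lambda(t)\ge ct^2$ for $|t|\le t_0$. Then, for every bounded interval $I$,*
$$\limsup_{L\to\infty}\,\sup_y\Big|\sqrt{2\pi LV}\,Q(y+I)-|I|\,e^{-y^2/(2LV)}\Big|\le\frac{2\pi}{t_0}.$$

Small magnetizations rule out lattice effects, as the next lemma shows. Put $\tau=\exp(L^{1/4})$.

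**Lemma 8.** *Let $\theta$ and $M_1(\rho)$ be as in Lemma 7. Suppose that, for some fixed $\ell$, we have $\rho([y-\ell,y])\ge c$ for all $y\in[-L^{1/4},0]$. Then*
$$\operatorname{Re}\Lambda(t)\ge c'\min(1,t^2)\qquad\text{for }|t|\le\tau.\tag{5.3}$$
*Moreover, for every bounded interval $I$, uniformly in $y$,*
$$\sqrt{2\pi LV}\,Q(y+I)=|I|\,e^{-y^2/(2LV)}+o(1).\tag{5.4}$$

*Proof.* We have $\operatorname{Re}\Lambda(t)=\int(1-\cos tu)e^{-\theta u}d\rho$, and $\frac a2e^y\le u(y)\le ae^y$ for $y\le0$. Take $y_0=-\log\max(1,|t|)$. On $[y_0-\ell,y_0]$ we have $u\le1$ and $\frac a2e^{-\ell}\min(1,|t|)\le|t|u\le1$. Restricting the integral to this interval gives (5.3). Lemma 7 then applies with every $t_0$, which gives (5.4). ∎

### 5.2. A contraction

Formally replacing $\mathcal R(\theta,\rho)$ by $\rho_\theta$ in (5.2), and using (3.3), leads to the equation
$$\Xi(\theta,\alpha)\equiv\Big(\tfrac12\alpha D'(\theta)-\kappa,\ \alpha D(\theta)-1-\kappa\theta\Big)=0.$$
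Its solutions in $(0,1)\times(0,\infty)$ are the pairs $(\theta,\alpha_\theta)$ with $k(\theta)=\kappa$. At such a pair, the Jacobian determinant of $\Xi$ is
$$\tfrac\alpha4\,(2DD''-D'^2)=\tfrac\alpha4\,(2D-\theta D')^2\,k'(\theta).$$

Assume that $\kappa>\kappa_\star$, and fix $\theta_0\in\Theta\cap(0,1)$. The determinant is non-zero, by Proposition 1. Choose $0<s_-<\theta_0<s_+<1$ and a closed ball $U\subset(s_-,s_+)\times(0,\infty)$ around $(\theta_0,\alpha_{\theta_0})$, so small that $\Xi$ is bi-Lipschitz on $U$. The image $\Xi(U)$ is a neighborhood of $0$.

With $\omega(y)=\min(e^{s_-y},e^{s_+y})$, let $\mathcal K$ be the set of measures $\rho$ on $\mathbb R$ such that
$$\int\omega\,d\rho\le C_0,\qquad\rho([y-1,y])\ge c_0\quad\text{for all }y\in[-L^{1/4},0].$$
The constants are
$$c_0=\tfrac12\min_U\alpha b(\theta),\qquad C_0=2\max_U\,\alpha b(\theta)\sum_{j\in\mathbb Z}\omega(j)e^{-\theta(j-1)}.$$
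With this choice, $\alpha\rho_\theta\in\mathcal K$ for $(\theta,\alpha)\in U$. Moreover,
$$(\theta,\alpha)\in U\text{ and (5.4)}\quad\Longrightarrow\quad\alpha\mathcal R(\theta,\rho)\in\mathcal K\ \text{ for large }L.\tag{5.5}$$
Since $\chi\le\omega$, Lemma 8 applies uniformly on $U\times\mathcal K$. In particular, $V$ is bounded above and below there.

The set $\mathcal K$ is convex and vaguely compact. For $f\in\mathcal F$ we have $|f\circ\chi|\le\chi=o(\omega)$ at $\pm\infty$, so $\int f\,d\rho$ is vaguely continuous on $\mathcal K$. The norm $\|\cdot\|$ is therefore lower semicontinuous, and $\mathcal K$ is complete for it.

The next lemma is the main estimate.

**Lemma 9.** *On $U\times\mathcal K$, the signed measure $\Delta(\theta,\rho)=\mathcal R(\theta,\rho)-\rho_\theta$ satisfies*
$$\|\Delta(\theta,\rho)\|\le\frac C{\sqrt L},\qquad\|\Delta(\theta,\rho)-\Delta(\theta',\rho')\|\le\frac C{\sqrt L}\big(|\theta-\theta'|+\|\rho-\rho'\|\big).$$

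*Proof.* Fix $f\in\mathcal F$. Write $z=\theta+it$ and $\hat f(z)=\int f(\chi(y))e^{-zy}dy$. The function $f\circ\chi$ is holomorphic near the strip $|\operatorname{Im}y|\le\pi/2$. By (4.1) it is bounded on the strip by $\min(1,e^{\operatorname{Re}y})$. Moving the contour to the boundary of the strip gives
$$|\hat f(z)|+|\hat f'(z)|+|\hat f''(z)|\le Ce^{-\pi|t|/2}.\tag{5.6}$$
By Fourier inversion and analytic continuation, for $|w-1|<1$,
$$\int f\Big(\frac{we^y}{1+we^y}\Big)e^{-\theta y}Q(dy)=\frac1{2\pi}\int\hat f(z)\,w^z\,e^{-L\Lambda(t)}dt.\tag{5.7}$$
Taking $w=1$, we get $\int f\,d\Delta=b(\theta)\big(J-\hat f(\theta)\big)$, where
$$J=\sqrt{\frac{LV}{2\pi}}\int\hat f(z)e^{-L\Lambda(t)}dt.$$

Let $(\theta,\rho)$ move along the segment joining the two given points. Denote the derivative by a dot, and put $\delta=|\dot\theta|+\|\dot\rho\|$. It suffices to show that
$$J-\hat f(\theta)=O(L^{-1/2}),\qquad\dot J-\dot\theta\hat f'(\theta)=O(\delta L^{-1/2}).\tag{5.8}$$
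By (4.2) we have $|\dot V|\le C\delta$. Furthermore,
$$\dot J=\sqrt{\frac{LV}{2\pi}}\int\Big\{\dot\theta\hat f'(z)+\hat f(z)\Big(\frac{\dot V}{2V}-L\dot\Lambda(t)\Big)\Big\}e^{-L\Lambda(t)}dt,\qquad\dot\Lambda(t)=\int j_t\,d\dot\rho-\dot\theta\int uj_t\,d\rho.$$

*The range $|t|\le1$.* By (4.2), the function $j_t-\frac12t^2u^2e^{-\theta u}$ is $O(|t|^3)$ on $\mathbb D$, and it vanishes at $0$. Hence
$$\Lambda(t)=\tfrac12Vt^2+O(|t|^3),\qquad\dot\Lambda(t)=\tfrac12\dot Vt^2+O(\delta|t|^3).$$
By (5.3), $|e^{-L\Lambda(t)}-e^{-LVt^2/2}|\le CL|t|^3e^{-cLt^2}$.

Replace $\Lambda$ and $\dot\Lambda$ by their quadratic parts, and $\hat f(z),\hat f'(z)$ by their values at $\theta$. The error in $J$ is at most
$$C\sqrt L\int(|t|+L|t|^3)(1+Lt^2)e^{-cLt^2}dt=O(L^{-1/2}),$$
and the error in $\dot J$ is at most $\delta$ times this. Up to exponentially small terms, the remaining Gaussian integrals equal $\hat f(\theta)$ and $\dot\theta\hat f'(\theta)$. Indeed, $\frac{\dot V}{2V}-\frac12L\dot Vt^2$ has Gaussian mean zero.

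*The range $|t|>1$.* Here $|e^{-L\Lambda}|\le e^{-cL}$ for $|t|\le\tau$, and $|e^{-L\Lambda}|\le1$ always. By (5.6), the contribution to $J$ is negligible.

For $\dot J$, write $j_t=(1-w^z)+\big((1-itu)e^{-\theta u}-1\big)$ with $w=1-ax$. This gives
$$\dot\Lambda(t)=\int(1-w^z)\,d\dot\rho+O(\delta|t|).$$
By (5.6) again, all terms of $\dot J$ but one contribute $O\big(\delta L^{3/2}(e^{-cL}+e^{-\tau})\big)$. The exception is
$$L\sqrt{\frac{LV}{2\pi}}\int\big[W(1-ax)-W(1)\big]\,\dot\rho(dx),\qquad W(w)=\int_{|t|>1}\hat f(z)\,w^z\,e^{-L\Lambda(t)}dt.$$
The function $W$ is holomorphic on $\{|w-1|<1\}$. By the definition of the norm, it remains to show that $|W|\le CL^{-2}$ there. On this disc $|\arg w|\le\pi/2-|w|/2$, so (5.6) gives
$$|\hat f(z)w^z|\le C|w|^\theta e^{-|t||w|/2}.$$

If $|w|\ge\tau^{-1/2}$, splitting the integral at $|t|=\tau$ gives $|W(w)|\le C\tau e^{-cL}+C\sqrt\tau\,e^{-\sqrt\tau/2}$.

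If $|w|<\tau^{-1/2}$, we use (5.7). By (4.1), its left-hand side is at most $\sup_y\min(1,|w|e^y)e^{-\theta y}\le|w|^\theta$ in modulus. The part $|t|\le1$ of its right-hand side is $O(|w|^\theta)$ as well. So $|W(w)|\le C\tau^{-s_-/2}$.

Both bounds are $O(L^{-2})$, which proves (5.8). ∎

**Proposition 10.** *For large $\gamma$, the system (5.2) has exactly one solution in $U\times\mathcal K$. The corresponding fixpoint satisfies (2.2) with $\theta=\theta_0$.*

*Proof.* Substitute the third equation, $\rho=\alpha(\rho_\theta+\Delta)$, into the left-hand sides of the first two. By (3.3), they become $\Xi(\theta,\alpha)=\varepsilon(\theta,\alpha,\rho)$, where
$$\varepsilon=\Big(\frac hL-\kappa-\alpha\Phi_\Delta'(\theta),\ \ \theta\Big(\frac hL-\kappa\Big)-\alpha\Phi_\Delta(\theta)-\frac1L\log\big(\alpha b(\theta)L\sqrt{2\pi LV}\big)\Big).$$
By (4.2), the functions $1-e^{-\theta u}$, $ue^{-\theta u}$ and $u^2e^{-\theta u}$ are bounded multiples of elements of $\mathcal F$. They are also Lipschitz in $\theta$ for the supremum norm on $\mathbb D$. Lemma 9 therefore shows that both the supremum and the Lipschitz constant of $\varepsilon$ on $U\times\mathcal K$ are $o(1)$.

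Consider the map
$$(\theta,\alpha,\rho)\mapsto\big(\theta',\alpha',\alpha'\mathcal R(\theta',\rho)\big),\qquad(\theta',\alpha')=\Xi^{-1}\big(\varepsilon(\theta,\alpha,\rho)\big).$$
By (5.5) it sends $U\times\mathcal K$ into itself. Its Lipschitz constant is $o(1)$, by Lemma 9 and because $\theta\mapsto\rho_\theta$ is Lipschitz. Its fixpoints are exactly the solutions of (5.2) in $U\times\mathcal K$. Banach's theorem gives existence and uniqueness.

For the solution we have $(\theta,\alpha)\to(\theta_0,\alpha_{\theta_0})$ and $\|\rho-\alpha_{\theta_0}\rho_{\theta_0}\|\to0$. This gives the moments in (2.2).

The bound $\chi(y)^n\le(1+ne^{-y})^{-1}\le n^{-s_-}\omega(y)$ gives $M_n(\rho)\le C_0n^{-s_-}$. By dominated convergence and (3.3),
$$\mathcal E(\rho)\to\alpha_{\theta_0}^2D(\theta_0)=2p(\theta_0).$$
Finally $\log(1+e^y)\le C\omega(y)$, so the first term of $\gamma\,\mathsf{RS}$ in (3.1) is $O(L)$. ∎

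### 5.3. There are no other fixpoints

**Proposition 11.** *Assume (2.1) with $\kappa\ne\kappa_\star$, and choose any fixpoint $\mu$ for each $\gamma$ in a sequence tending to infinity. Along a subsequence, either $\mu$ is liquid, or $\mu$ is the fixpoint of Proposition 10 for some $\theta_0\in\Theta\cap(0,1)$.*

*Proof. Step 1: a priori bounds.* Apply the Mecke formula [8] to $\mathbb E[S\chi(h-S)]$. Since $\mu=\gamma\mathcal L(Y)$, it gives
$$\int(h-y)\chi(y)\,\mu(dy)=\iint u(y')\,\chi\big(y-u(y')\big)\,\mu(dy)\mu(dy').$$
If $y'\le y$, then $u(y')\le\log(1+e^y)$, and hence $\chi(y-u(y'))\ge\chi(y)/2$. By convexity, $-\log(1-axx')\le\chi(y)u(y')$. Using the symmetry of $\mathcal E$, we get
$$aM_1^2\le\mathcal E(\mu)\le4\int(h-y)\chi(y)\,\mu(dy)\le4(h+L)M_1+4.$$
The last step uses that $\mu$ has mass $\gamma$ and that $(-y-L)e^y\le1/\gamma$. Therefore $M_1\le CL$ and $\mathcal E(\mu)\le CL^2$. By (3.2),
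$$\Phi_\mu(s)\le CL\sqrt s\qquad(0<s\le1).\tag{5.9}$$

*Step 2: the limiting exponent.* For a fixpoint, $\gamma\,\mathbb E\chi(Y)=M_1$. Lemma 5 thus provides $s_L\in(0,1]$ with $G(s_L)\le C\sqrt L$. In particular $aM_1=\Phi_\mu(1)\ge\Phi_\mu(s_L)\ge L/2$, and $s_L\ge c$ by (5.9). On the other hand, $e^{G(s)}\ge M_1\ge1$ for all $s\in(0,1]$.

Let $\rho=\mu/L$. Since $M_1(\rho)\le C$, the functions $\Phi_\rho$ are locally bounded on $\{\operatorname{Re}z>0\}$. By Montel's theorem we may assume that $G/L$ converges there, locally uniformly, to a holomorphic function $g$. We may also assume that $s_L\to\theta\in(0,1]$. Then
$$g(0+)=1,\qquad g\ge0\text{ on }(0,1],\qquad g(\theta)=0,$$
where the first identity follows from (5.9). Moreover, $g''$ is non-negative and non-increasing on $(0,\infty)$.

*Step 3: the case $g'(\theta)\ne0$.* Then $\theta=1$ and $g'(1)<0$. So $g(s)<0$ for some $s\in(1,2)$, and $M_2(\mu)\le e^{G(s)}\to0$. By (4.3), $G(2)=-L+o(L)$. Thus $\mu$ is liquid for large $\gamma$.

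*Step 4: the case $g'(\theta)=0$.* If $g''(\theta)=0$, then $g''$ vanishes on $[\theta,\infty)$. By analyticity $g$ would be affine, hence zero, contradicting $g(0+)=1$. So $g''(\theta)>0$, and there are $\theta_L\to\theta$ with $G'(\theta_L)=0$.

Define $V$, $\Lambda$ and $Q$ from $(\theta_L,\rho)$. Then $V\to g''(\theta)>0$. By Taylor's formula, $\operatorname{Re}\Lambda(t)\ge ct^2$ on some fixed interval $|t|\le t_0$. By (5.1),
$$\rho(dy)=A\,e^{-\theta_Ly}\sqrt{2\pi LV}\,Q(dy),\qquad A\equiv\frac{e^{G(\theta_L)}}{L\sqrt{2\pi LV}}.$$
Lemma 7 with intervals of length $\ell=8\pi/t_0$ gives
$$\rho([y-\ell,y])\le CAe^{-\theta_Ly}\quad(y\in\mathbb R),\qquad\rho([y-\ell,y])\ge cAe^{-\theta_Ly}\quad(|y|\le L^{1/4}).\tag{5.10}$$

The upper bound gives $V\le CA$, because $u\le e^y$ and $u^2e^{-\theta_Lu}$ is bounded. So $A\ge c$. The lower bound gives
$$C\ge M_1(\rho)\ge cA\sum_{0\le j\le L^{1/4}/\ell}e^{-(1-\theta_L)j\ell}.$$
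Hence $A\le C$. Also $\theta<1$, for otherwise the sum would diverge.

Now (5.10) verifies the hypothesis of Lemma 8, so (5.4) holds. Pass to a subsequence along which $\alpha_L\equiv A/b(\theta_L)\to\alpha\in(0,\infty)$. By (5.4), $\rho\to\alpha\rho_\theta$ vaguely. The upper bound in (5.10) controls the tails, so
$$g(s)=1+\kappa s-\alpha\Phi_{\rho_\theta}(s).$$
By (3.3), the equations $g(\theta)=g'(\theta)=0$ say that $\Xi(\theta,\alpha)=0$. Thus $\theta\in\Theta\cap(0,1)$ and $\alpha=\alpha_\theta$.

Take $U$ and $\mathcal K$ associated to $\theta_0=\theta$. The triple $(\theta_L,\alpha_L,\rho)$ solves (5.2). For large $\gamma$ we have $(\theta_L,\alpha_L)\in U$, and then $\rho\in\mathcal K$ by (5.5). So $\mu$ is the fixpoint of Proposition 10. ∎

### 5.4. Proof of Theorem 2

Propositions 6 and 10 provide, for large $\gamma$, a fixpoint satisfying (2.2) for each $\theta\in\Theta$. These fixpoints are distinct, since $M_2/M_1\to1-\theta$. If there were a further fixpoint for arbitrarily large $\gamma$, it would contradict Proposition 11, together with the uniqueness in Proposition 6. ∎

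## 6. Appendix

*Proof of Proposition 1.* The series $D(\theta)$ is $1/\pi$ times the Dirichlet integral of $\xi\mapsto(1-\sqrt a\,\xi)^\theta$ over $\mathbb D$. Let $\Omega$ be the image of $\mathbb D$ under $\varphi(\xi)=\log(1-\sqrt a\,\xi)$. Since
$$\operatorname{Re}\Big(1+\frac{\xi\varphi''}{\varphi'}\Big)=\operatorname{Re}\frac1{1-\sqrt a\,\xi}>0,$$
the domain $\Omega$ is convex. By conformal invariance of the Dirichlet integral,
$$\frac{D(\theta)}{\theta^2}=\frac1\pi\iint_\Omega e^{2\theta\operatorname{Re}\zeta}\,d^2\zeta=\int e^{\theta v}B(v)\,dv\qquad(\theta>0).$$
Here $2\pi B(v)$ is the length of the vertical section of $\Omega$ at abscissa $v/2$. The function $B$ is bounded. It is positive and concave on an open interval which contains $0$ and is bounded above, and it vanishes elsewhere. In particular $D$ is smooth.

For $\theta\in(0,1)$, (3.3) and an integration by parts in $y$ give
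$$\tfrac12D'=\int ue^{-\theta u}d\rho_\theta,\qquad D-\tfrac\theta2D'=\int\big(1-e^{-\theta u}-\theta ue^{-\theta u}\big)d\rho_\theta=\theta\int u\,u'\,e^{-\theta u}d\rho_\theta,$$
where $u'(y)=\chi(y)-\chi(y-\beta)\in(0,\tanh(\beta/4)]$. Both quantities are positive, and $k(\theta)\ge\coth(\beta/4)/\theta$. This proves the lower bound on $k$, and the blow-up at $0$.

The function $D(\theta)-a\theta^2$ is non-negative on $(0,\infty)$ and vanishes at $1$. So $D'(1)=2D(1)=2a$, and $k$ also blows up at $1$. Hence $k'$ has at least one zero.

Let $R=\sqrt D$. Then $k'=RR''/(R-\theta R')^2$, so it suffices to show that $R'''(\theta_0)>0$ at every zero $\theta_0\in(0,1)$ of $R''$. We count sign changes, as in Laguerre's rule of signs.

Let $b_0+b_1\theta$ be the tangent to $R$ at $\theta_0$. By the positivity just proved, $b_0,b_1>0$. We can write
$$\Psi(\theta)\equiv\frac{R(\theta)^2-(b_0+b_1\theta)^2}{\theta^2}=\int e^{\theta v}\,\eta(dv),$$
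$$\eta=B(v)\,dv-(b_0^2|v|+2b_0b_1)\mathbf 1_{\{v<0\}}\,dv-b_1^2\delta_0.$$
By concavity and boundedness of $B$, the set of $v<0$ where the density of $\eta$ is positive is a bounded interval. Call its endpoints $v_1\le v_2\le0$, taking $v_1=v_2$ if it is empty. On $(0,\infty)$, the measure $\eta$ is non-negative and non-zero. Therefore $v(v-v_1)(v-v_2)\,\eta(dv)$ is a non-zero positive measure.

Since $\Psi$, $\Psi'$ and $\Psi''$ vanish at $\theta_0$,
$$\frac{2R(\theta_0)}{\theta_0^2}\,R'''(\theta_0)=\Psi'''(\theta_0)=\int v(v-v_1)(v-v_2)\,e^{\theta_0v}\,\eta(dv)>0.$$
So $k'$ changes sign from negative to positive at each of its zeros, and it has only one. ∎

*Proof of Lemma 7.* We use Selberg's functions [13]. These are continuous integrable functions $f_-\le\mathbf 1_I\le f_+$ with $\int f_\pm=|I|\pm2\pi/t_0$, whose Fourier transforms $\tilde f_\pm(t)=\int f_\pm(v)e^{-itv}dv$ vanish outside $[-t_0,t_0]$. By Fourier inversion,
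$$\sqrt{2\pi LV}\int f_\pm(v-y)\,Q(dv)=\sqrt{\frac{LV}{2\pi}}\int_{-t_0}^{t_0}\tilde f_\pm(t)\,e^{-ity}\,e^{-L\Lambda(t)}dt.$$
The hypotheses give $c\le V\le C$ and $\Lambda(t)=\frac12Vt^2+O(|t|^3)$. Rescale $t$ by $\sqrt{LV}$, and apply dominated convergence using $\operatorname{Re}\Lambda\ge ct^2$. The right-hand side is then $\tilde f_\pm(0)\,e^{-y^2/(2LV)}+o(1)$, uniformly in $y$. The claim follows from $f_-\le\mathbf 1_I\le f_+$. ∎
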